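\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry,indentfirst,float,caption}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}

\title{A nearly optimal factorwise normal augmentation for Bayesian logistic linear mixed models with Gamma priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logistic linear mixed models with a proper normal prior on the regression coefficients and proper, untruncated Gamma priors on $r$ precision parameters. Every way of writing each likelihood term and each marginal random effect prior as a mixture of normal kernels gives a two-block Gibbs sampler. We construct one such sampler, which adds a rank one term per variance component to the usual P\'olya-Gamma block Gibbs sampler. We prove that, for every design and data set, its spectral gap and all its asymptotic variances are optimal in this class up to a factor depending only on $r$. The usual sampler does not have this property: for $r=1$ and $q$ random effects, its worst-case loss is exactly of order $q$.
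\end{abstract}

\section{Introduction}
\label{sec_intro}

Let $y_1,\dots,y_N$ be Binomial responses, and let $\bm X$ and $\bm Z$ be known $N\times p$ and $N\times q$ design matrices. Denote the $i$th row of $\bm M=(\bm X,\bm Z)$ by $\bm m_i^T$. The unknowns are $\bet=(\bm\beta^T,\bu_1^T,\dots,\bu_r^T)^T$ and $\bm\tau=(\tau_1,\dots,\tau_r)$, where $\bm\beta\in\R^p$, $\bu_j\in\R^{q_j}$, $r\ge1$ and $q_1+\dots+q_r=q$. With $\psi_i=\bm m_i^T\bet$, the Bayesian logistic linear mixed model is
\begin{equation}
\label{eq:model}
\begin{gathered}
Y_i|\bet\overset{ind}\sim\text{Binomial}\Big(n_i,\frac{e^{\psi_i}}{1+e^{\psi_i}}\Big),\qquad
\bu_j|\tau_j\overset{ind}\sim N(\bm0,\tau_j^{-1}\bm I_{q_j}),\\
\bm\beta\sim N(\bm Q^{-1}\bm\mu_0,\bm Q^{-1}),\qquad \tau_j\overset{ind}\sim\text{Gamma}(a_j,b_j).
\end{gathered}
\end{equation}
Throughout, $\bm Q$ is positive definite, and the shapes $a_j$ and rates $b_j$ are positive. Integrating out $\bm\tau$ gives the posterior density
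\begin{equation}
\label{eq:post}
\pi(\bet|\bm y)\propto\phi_p(\bm\beta;\bm Q^{-1}\bm\mu_0,\bm Q^{-1})\prod_{i=1}^N\frac{e^{y_i\psi_i}}{(1+e^{\psi_i})^{n_i}}\prod_{j=1}^r\pi_j(\bu_j),
\end{equation}
where $\phi_p$ is the normal density and $\pi_j(\bu_j)\propto(2b_j+|\bu_j|^2)^{-a_j-q_j/2}$.

There are $N+r$ nonnormal factors in \eqref{eq:post}. The standard two-block Gibbs sampler makes the first $N$ of them conditionally normal with the P\'olya-Gamma variables of \citet{psw}, and the last $r$ by restoring the $\tau_j$. \citet{wr} proved that this sampler is uniformly ergodic when the Gamma priors are truncated away from zero, building on the regression result of \citet{ch}. They pointed out that their theorem permits $q$ to be much larger than $N$. \citet{rr} obtained geometric ergodicity without truncation, under a flat prior on $\bm\beta$ and conditions on $\bm M$ and $\bm y$. Without random effects, quantitative upper and lower bounds on the mixing time are due to \citet{lz} and \citet{jspd}, respectively.

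These results take the latent variables as given. However, every factor in \eqref{eq:post} is a mixture of normal kernels in infinitely many ways, and any choice of $N+r$ mixtures defines a Gibbs sampler with a normal $\bet$ step. We call such a choice a \emph{factorwise normal augmentation}. The scheme of \citet{hh} provides a second example. Which choice is the best? Earlier work optimizes over parametric families of augmentations \citep{vdm,prs}, or combines two parameterizations \citep{ym}. For deterministic algorithms, the bound of \citet{jj}, whose curvature is the P\'olya-Gamma mean, is the sharpest tangent quadratic minorizer of a logistic log-likelihood term \citep{dl,acrzd}. It is also known that conditioning on a precision parameter can slow a Gibbs sampler in proportion to the dimension \citep{abps}. We are not aware of a result that identifies the best normal augmentation when the variance components are unknown.

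In this article, we answer the question for model \eqref{eq:model}, up to a constant depending only on $r$. We construct a factorwise normal augmentation that has no tuning parameters and needs only P\'olya-Gamma, Gamma, uniform and normal draws. Theorem~\ref{thm:opt} shows that no other factorwise normal augmentation, even one tailored to the design and the data, has a Dirichlet form more than $C_0^r$ times as large on any function, where $C_0$ is an absolute constant. No conditions are placed on $\bm y,\bm X,\bm Z$ or the dimensions. Theorem~\ref{thm:std} shows, for $r=1$, that the standard sampler loses at most a factor of order $q$. It loses this much when $q$ grows with $\bm Z\bm Z^T$ fixed and $\bm Z$ does not separate the data. The spectral gap of the new sampler then stays bounded away from zero.

Section~\ref{sec_gibbs} defines the class of samplers and constructs the new one. Section~\ref{sec_opt} proves its near optimality, and section~\ref{sec_std} compares it with the standard sampler. Section~\ref{sec_dis} closes with a discussion.

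\section{Two-block Gibbs samplers}
\label{sec_gibbs}

A factorwise normal augmentation is a collection of identities
\begin{equation}
\label{eq:class}
\frac{e^{y_i\psi}}{(1+e^{\psi})^{n_i}}=\int e^{k\psi-w\psi^2/2}\,\nu_i(dk,dw),\qquad
\pi_j(\bu)=\int\phi_{q_j}(\bu;\bm m,\bm S)\,\tilde\nu_j(d\bm m,d\bm S),
\end{equation}
for $i\le N$ and $j\le r$. Here $\nu_i$ is a measure on $\R\times[0,\infty)$, and $\tilde\nu_j$ is a probability measure on pairs with $\bm S$ positive definite. The measures may depend on $\bm y,\bm X,\bm Z$ and the hyperparameters in any way. Substituting \eqref{eq:class} in \eqref{eq:post} gives a joint law for $\bet$ and $N+r$ latent variables. The latent variables are independent given $\bet$, and $\bet$ is normal given all of them. Alternating these two draws yields a Markov chain $\bm\Psi=\{\bet^{(m)}\}_{m\ge0}$. It is reversible with respect to \eqref{eq:post} and, having a positive transition density, is Harris ergodic \citep{hobert}.

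Let $\kappa_i=y_i-n_i/2$ and $\bm\kappa=(\kappa_1,\dots,\kappa_N)^T$. Theorem 1 of \citet{psw} states that
\begin{equation}
\label{eq:pg}
\frac{e^{y_i\psi}}{(1+e^{\psi})^{n_i}}=\frac{e^{\kappa_i\psi}}{\{2\cosh(\psi/2)\}^{n_i}}=2^{-n_i}e^{\kappa_i\psi}\int_0^\infty e^{-\omega\psi^2/2}p_{n_i}(\omega)\,d\omega,
\end{equation}
where $p_{n_i}$ is the $\text{PG}(n_i,0)$ density. The standard sampler, denoted by $\bm\Psi_0$, uses the latent variables
\begin{equation}
\label{eq:std}
\omega_i|\bet\sim\text{PG}(n_i,|\psi_i|),\qquad \tau_j|\bet\sim\text{Gamma}\big(a_j+q_j/2,\ b_j+|\bu_j|^2/2\big).
\end{equation}

We now give a different mixture representation of $\pi_j$. Drop the subscript $j$ for the moment, and put $\bar\bu=(\sqrt{2b},\bu^T)^T\in\R^{q+1}$. Given $\bu$, draw $\tau$ as in \eqref{eq:std} and an independent $\theta\sim\text{Uniform}(-\pi/2,\pi/2)$. Then set $\rho$, and draw $\lambda$ and $\bxi$ independently, according to
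\begin{equation}
\label{eq:new}
\rho=\frac{\tau}{\cos^2\theta},\quad
\lambda\sim\text{Gamma}\Big(a+\frac12,\frac1{2\cos^2\theta}\Big),\quad
\bxi\sim N_{q+1}\big(\sqrt\tau\sin\theta\,\bar\bu,\ \cos^2\theta\,\bm I\big).
\end{equation}
The latent variable is $R=(\rho,\lambda,\bxi)$. It does not include $\tau$ or $\theta$. Write $\bxi=(\xi_0,\bxi_*^T)^T$ with $\bxi_*\in\R^q$.

\begin{lemma}
\label{lem:valid}
If $\bu$ has density proportional to $(2b+|\bu|^2)^{-a-q/2}$, then $\bu|R\sim N(\bm P^{-1}\bm l,\bm P^{-1})$, where
\begin{equation}
\label{eq:Pl}
\bm P=\rho\Big(\bm I-\frac{\bxi_*\bxi_*^T}{\lambda+|\bxi|^2}\Big),\qquad
\bm l=\frac{\rho\sqrt{2b}\,\xi_0}{\lambda+|\bxi|^2}\,\bxi_* .
\end{equation}
\end{lemma}

\begin{proof}
The variable $\alpha=\tan\theta$ is standard Cauchy. With $A=1+\alpha^2$, the density of $(\bu,\tau,\alpha,\lambda,\bxi)$ is proportional to
\[
\tau^{a+q/2-1}e^{-\tau|\bar\bu|^2/2}\cdot A^{-1}\cdot A^{a+1/2}\lambda^{a-1/2}e^{-\lambda A/2}\cdot A^{(q+1)/2}e^{-|\sqrt A\,\bxi-\alpha\sqrt\tau\,\bar\bu|^2/2}.
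\]
On changing variables from $\tau$ to $\rho=A\tau$, the powers of $A$ cancel and leave
\[
\rho^{a+q/2-1}\lambda^{a-1/2}\exp\Big[-\tfrac12\big\{\lambda+|\bxi|^2+\lambda\alpha^2+|\sqrt\rho\,\bar\bu-\alpha\bxi|^2\big\}\Big].
\]
As a function of $\bu$, the integral over $\alpha$ is proportional to
$\exp[-\frac\rho2\{|\bar\bu|^2-(\bxi^T\bar\bu)^2/(\lambda+|\bxi|^2)\}]$. This gives \eqref{eq:Pl}, and $\bm P$ is positive definite since $\lambda>0$.
\end{proof}

The new sampler $\bm\Psi_*$ uses an equal mixture of the two representations of $\pi_j$. Its $j$th random effect latent variable $T_j$ consists of a fair coin, together with $\tau_j$ on heads and $R_j$ on tails. By Lemma~\ref{lem:valid}, this is a factorwise normal augmentation.

\begin{algorithm}[H]
\caption*{{\bf Algorithm:} One transition of $\bm\Psi_*$ from the current value $\bet$}
\begin{algorithmic}[1]
\STATE Draw $\omega_1,\dots,\omega_N$ and $\tau_1,\dots,\tau_r$ independently from \eqref{eq:std}.
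\STATE For each $j$, toss a fair coin. On heads, set $\bm P_j=\tau_j\bm I$ and $\bm l_j=\bm0$. On tails, generate $R_j$ by \eqref{eq:new} and compute $\bm P_j$ and $\bm l_j$ from \eqref{eq:Pl}.
\STATE Draw the next value from $N(\bm\Sigma^{-1}\bm\mu,\bm\Sigma^{-1})$, where
\[
\bm\Sigma=\bm M^T\text{diag}(\bom)\bm M+(\bm Q\oplus\bm P_1\oplus\dots\oplus\bm P_r),\quad
\bm\mu=\bm M^T\bm\kappa+(\bm\mu_0^T,\bm l_1^T,\dots,\bm l_r^T)^T.
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 2 needs $O(q)$ scalar draws, and $\bm\Sigma$ differs from a precision matrix of the standard form by a term of rank at most $r$. At stationarity, the current $\bet$ and the $\bm\tau$ of step 1 follow their joint posterior, so inference on $\bm\tau$ remains available.
\end{remark}

\begin{remark}
In effect, $\sqrt\rho\,\bar\bu$ is split into white noise plus $\alpha\bxi$, and the noise is updated jointly with the multiplier $\alpha$. The variance $(1+\alpha^2)/\rho$ therefore moves during the normal draw. Treating a scale as a regression coefficient is the idea behind noncentering and parameter expansion \citep{prs,gvhb}. Noisy copies of a latent normal vector are used by \citet{ma}, and random rotations of two normal vectors by \citet{mam}.
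\end{remark}

\section{Near optimality of the new Gibbs sampler}
\label{sec_opt}

Expectations are taken under the posterior distribution, extended to the latent variables, unless stated otherwise. If $L$ is the latent block of $\bm\Psi$, the Dirichlet form and the spectral gap of $\bm\Psi$ are \citep{lwk}
\[
\cE(f)=\tfrac12\E\{f(\bet^{(1)})-f(\bet^{(0)})\}^2=\E\Var\{f(\bet)|L\},\qquad
\gap(\bm\Psi)=\inf_{0<\Var f<\infty}\frac{\cE(f)}{\Var f}.
\]
We write $\cE_0$ and $\cE_*$ for the forms of $\bm\Psi_0$ and $\bm\Psi_*$. The asymptotic variance of the ergodic average of $f$ is
\[
v(f,\bm\Psi)=\Var f+2\sum_{m\ge1}\Cov\{f(\bet^{(0)}),f(\bet^{(m)})\}.
\]
It lies in $[\Var f,\infty]$, because the Markov operator of a two-block Gibbs sampler's marginal chain is positive.

\begin{theorem}
\label{thm:opt}
There is an absolute constant $C_0$ with the following property. In model \eqref{eq:model}, let $\bm Q$ be positive definite and $a_j,b_j>0$ for all $j$. Let $\bm\Psi$ be the sampler of any factorwise normal augmentation. Then, for every $f$ with $\E f^2<\infty$,
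\begin{equation}
\label{eq:main}
\cE(f)\le C_0^r\,\cE_*(f).
\end{equation}
Consequently, $\gap(\bm\Psi_*)\ge C_0^{-r}\gap(\bm\Psi)$ and $v(f,\bm\Psi_*)\le2C_0^r\,v(f,\bm\Psi)$.
\end{theorem}

We prove \eqref{eq:main} by exchanging the latent variables of $\bm\Psi$ for those of $\bm\Psi_*$ in $r+1$ stages. Below, $C$ denotes an absolute constant that may change from line to line. The map $f\mapsto\{\E\Var(f|L)\}^{1/2}$ is a seminorm dominated by the $L^2$ norm, so it suffices to consider bounded $f$.

\subsection{The likelihood terms}

The first lemma limits how wide the components of a normal mixture can be. It is a version for mixtures of the symmetry argument of \citet{dl}, and we use it for both kinds of factors.

\begin{lemma}
\label{lem:refl}
Let $\nu$ and $\mu$ be $\sigma$-finite measures on $\R\times[0,\infty)$ and $(0,\infty)$, and let $\kappa\in\R$. If
\[
\int w^{-\gamma}e^{kt-wt^2/2}\,\nu(dk,dw)\le e^{\kappa t}\int\omega^{-\gamma}e^{-\omega t^2/2}\,\mu(d\omega)
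\]
holds for $\gamma=0$ and almost every $t\in\R$, then it holds for every $\gamma>0$ and every $t$.
\end{lemma}

\begin{proof}
Fix $t$ and $z>0$, and put $s=(t^2+2z)^{1/2}$. The function $t'\mapsto\int e^{(k-\kappa)t'-ws^2/2}d\nu$ is convex. For almost every $z$, its values at $t'=s$ and $t'=-s$ are both at most $\int e^{-\omega s^2/2}d\mu$. Since $|t|<s$, so is its value at $t'=t$. That is,
\[
\int e^{-zw}e^{kt-wt^2/2}d\nu\le e^{\kappa t}\int e^{-z\omega}e^{-\omega t^2/2}d\mu .
\]
Now integrate against $z^{\gamma-1}dz/\Gamma(\gamma)$.
\end{proof}

For a latent variable $L$, put $F=\E(f|L)$ and $g=\E(F|\bet)$. Conditioning on $\bet$ gives
\begin{equation}
\label{eq:smooth}
\E\Var(f|L)=\E(f-F)^2=\E(f-g)^2+\E\Var(F|\bet).
\end{equation}
The last term controls the gradient of $g$ through the Cram\'er--Rao inequality. This use of smoothing is in the spirit of \citet{ledoux}. Regularity of the latent draw is also the basis of the conductance bounds of \citet{lz}.

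\begin{lemma}
\label{lem:lik}
Suppose that $\bet$ has a nondegenerate normal prior. Let $L=\{(k_i,w_i)\}_{i\le N}$ be the latent variables of any representations of the likelihood terms as in \eqref{eq:class}. Then $\E\Var(f|L)\le5\,\E\Var(f|\bom)$ for all bounded $f$.
\end{lemma}

\begin{proof}
Let $\omega\sim\text{PG}(1,|\psi|)$ and $c=|\psi|/2$. By \eqref{eq:pg}, $\E e^{-z\omega}=\cosh c/\cosh(c^2+z/2)^{1/2}$. Integrating over $z$,
\[
\E\omega^{-1}=4\int_c^\infty t\,\frac{\cosh c}{\cosh t}\,dt\le8\int_c^\infty te^{c-t}dt=4(2+|\psi|).
\]
A $\text{PG}(n_i,|\psi|)$ variable is a sum of $n_i$ independent copies of $\omega$. So Lemma~\ref{lem:refl} and Jensen's inequality give
\[
\E(w_i^{-1}|\bet)\le\E(\omega_i^{-1}|\bet)\le4(2+|\psi_i|)/n_i .
\]
The score of $\omega_i$ with respect to $\psi_i$ is $-\psi_i\{\omega_i-\E(\omega_i|\bet)\}$. By the information identity, its variance is
\begin{equation}
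\label{eq:fisherpg}
\E(\omega_i|\bet)-\frac{n_i}{4\cosh^2(\psi_i/2)}\le\frac{n_i\tanh(\psi_i/2)}{2\psi_i}\le\frac{n_i}{2+|\psi_i|}.
\end{equation}

Let $F=\E(f|\bom)$ and $g=\E(F|\bet)$. Then $\nabla g=\bm M^T\bm c$, where $c_i$ is the covariance, given $\bet$, of $F$ with the $i$th score. The scores are orthogonal, so Bessel's inequality and \eqref{eq:fisherpg} yield $\sum_ic_i^2(2+|\psi_i|)/n_i\le\Var(F|\bet)$.

The covariance matrix $\bm S$ of $\bet$ given $L$ satisfies $\bm S^{-1}\succeq\bm M^T\text{diag}(w_i)\bm M$, and hence $\bm M\bm S\bm M^T\preceq\text{diag}(w_i^{-1})$. By the Gaussian Poincar\'e inequality,
\[
\E\Var(g|L)\le\E(\nabla g^T\bm S\nabla g)\le\E\sum_ic_i^2\,\E(w_i^{-1}|\bet)\le4\,\E\Var(F|\bet).
\]
Therefore $\{\E\Var(f|L)\}^{1/2}\le\{\E(f-g)^2\}^{1/2}+2\{\E\Var(F|\bet)\}^{1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:smooth} for $\bom$ complete the proof.
\end{proof}

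\subsection{One variance component}
\label{sec_core}

Given all the other latent variables, a single block $\bu\in\R^q$ will have a density of the form
\begin{equation}
\label{eq:core}
\pi(\bu)\propto(2b+|\bu|^2)^{-a-q/2}\exp(\bm c^T\bu-\bu^T\bm B\bu/2),
\end{equation}
where $\bm B$ is symmetric with eigenvalues $\gamma_1,\dots,\gamma_q\ge0$. In this subsection, \eqref{eq:core} is any proper density of this form. It may be multimodal. Let $\tau|\bu$ be as in \eqref{eq:std}, and put $x=\log\tau$. Then
\[
\bu|x\sim N\big(\hat\bu(\tau),(\tau\bm I+\bm B)^{-1}\big),\qquad\hat\bu(\tau)=(\tau\bm I+\bm B)^{-1}\bm c .
\]
The density $e^{\ell(x)}$ of $x$ is proportional to $\tau^{a+q/2}|\tau\bm I+\bm B|^{-1/2}\exp\{-b\tau+\bm c^T\hat\bu(\tau)/2\}$. Thus $\ell'=G-H$, where
\[
G(x)=a+\frac12\sum_{l=1}^q\frac{\gamma_l}{\tau+\gamma_l},\qquad H(x)=b\tau+\frac\tau2|\hat\bu(\tau)|^2 .
\]
The sum in $G$ is the effective number of parameters of \citet{mackay}. Define $J=1+G+H$. Termwise differentiation in an eigenbasis of $\bm B$ shows that $|G'|\le G$ and $|H'|\le H$, so
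\begin{equation}
\label{eq:reg}
|J'|\le J,\qquad|\ell''|\le J .
\end{equation}

Informally, Lemma~\ref{lem:lower} says that the new latent variable $T$ lets $x$ move by about $J^{-1/2}$ per step. Lemma~\ref{lem:upper} says that no normal mixture does better.

\begin{lemma}
\label{lem:lower}
For every bounded $f$ there is a bounded, continuously differentiable $h$ such that
\[
\E\{f(\bu)-h(x)\}^2+\E\{h'(x)^2/J(x)\}\le C\,\E\Var(f|T).
\]
\end{lemma}

\begin{proof}
Let $\delta=\log\rho-x=-\log\cos^2\theta$. On the event $\theta>0$, it has subdensity $\{2\pi(e^\delta-1)^{1/2}\}^{-1}$, which exceeds $1/16$ on $[1,2]$. Define a second joint law, marked by a tilde, by changing only the distribution of $\theta$: take $\theta>0$, and give $\delta$ the density $\chi(\delta)=2\sin^2(\pi\delta)I(1\le\delta\le2)$. This law is at most $32$ times the original one, and it has the same $(\bu,x)$ marginal.

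Put $F=\E(f|R)$, $\bar f(x)=\E(f|x)$ and $h(x)=\widetilde\E(F|x)$. Then
\begin{align}
\E(f-h)^2+\E\,\widetilde{\Var}(F|x)&=\E(f-\bar f)^2+\widetilde\E(F-\bar f)^2\nonumber\\
&\le3\,\E\Var(f|\tau)+64\,\E\Var(f|R)\le128\,\E\Var(f|T).\label{eq:tilde}
\end{align}

It remains to bound the Fisher information about $x$ in the tilde law of $R$ given $x$. The density of $\log\rho$ is $\chi(\cdot-x)$, which contributes $4\pi^2$. Given $\rho$ and $x$, the variables $\lambda$ and $\bxi$ are independent. The rate of $\lambda$ is $\rho e^{-x}/2$, so $\lambda$ contributes $a+1/2$.

For $\bxi$, work in an eigenbasis of $\bm B$. Put $s=\sin^2\theta=1-\tau/\rho\in[1-e^{-1},1-e^{-2}]$ and $\epsilon_l=\gamma_l/(\tau+\gamma_l)$, and set $\epsilon_0=1$ and $\hat u_0=\sqrt{2b}$. The coordinates $\xi_0,\dots,\xi_q$ are independent normal variables with means $\mu_l=(s\tau)^{1/2}\hat u_l$ and variances $V_l=1-s\epsilon_l\ge e^{-2}$. With $\rho$ held fixed,
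\[
|\partial_x\mu_l|=\Big|\frac12-\frac{1-s}{2s}-(1-\epsilon_l)\Big|\,|\mu_l|\le|\mu_l|,\qquad
\partial_xV_l=(1-s)\epsilon_l+s\epsilon_l(1-\epsilon_l)\in[0,\epsilon_l].
\]
So $\bxi$ contributes
\[
\sum_{l=0}^q\Big\{\frac{(\partial_x\mu_l)^2}{V_l}+\frac{(\partial_xV_l)^2}{2V_l^2}\Big\}\le2e^2H+\frac{e^4}2(1+2G).
\]
The total information is at most $70J$. Since $F$ is bounded and $\chi$ is continuously differentiable, we may differentiate $h$ under the integral sign. The Cram\'er--Rao inequality gives $h'(x)^2\le70J(x)\widetilde{\Var}(F|x)$, and the lemma follows from \eqref{eq:tilde}.
\end{proof}

In the next two lemmas, $L$ is any latent variable such that $\bu|L$ is normal with a positive definite covariance matrix $\bm S=\bm S(L)$. We take $x$ and $L$ independent given $\bu$. Define
\[
s(x)=\int_0^xJ(t)^{1/2}dt,\qquad d(x,t)=|s(x)-s(t)|,\qquad W(x)=e^{\ell(x)}J(x)^{-1/2}.
\]
Thus $W$ is the density of $x$ with respect to $ds$. Call a point $t$ \emph{balanced} if $|\ell'(t)|\le2J(t)^{1/2}$. The main step is to approximate the event $\{x>t\}$, for balanced $t$, by a half-space in $\bu$. Movement across a half-space involves only a one-dimensional marginal, to which Lemma~\ref{lem:refl} applies.

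\begin{lemma}
\label{lem:half}
Let $t$ be balanced, with $J(t)\ge J_0=15000$. There is a Lipschitz function $g_t:\R^q\to[0,1]$ such that
\[
\E\Big[\{1+d(x,t)\}^2\Big(\{g_t(\bu)-I(x>t)\}^2+\nabla g_t(\bu)^T\bm S\,\nabla g_t(\bu)\Big)\Big]\le C\,W(t).
\]
\end{lemma}

\begin{proof}
Write $J_*=J(t)$, $\tau_*=e^t$ and $\delta=x-t$. Choose a unit vector $\bm e$ and $U_*\ge0$ with $\hat\bu(\tau_*)=U_*\bm e$, and put $U=\bm e^T\bu$. Let $g_t$ equal $1$ for $U\le U_*$, equal $0$ for $U\ge U_*+\tau_*^{-1/2}$, and be linear in $U$ in between. We call the region in between the strip.

The precision of $U$ given $x$ is $P(\tau)=1/\{\bm e^T(\tau\bm I+\bm B)^{-1}\bm e\}$. With $\sigma^2=1/P(\tau_*)$, we have
\begin{equation}
\label{eq:P}
P(\tau)\ge\tau,\qquad\sigma^2P(\tau)\ge e^{-|\delta|}.
\end{equation}
Let $v=(U-U_*)/\sigma$, and let $D(x,v)$ be the joint density of $(x,v)$. The resolvent identity gives $\E(U|x)-U_*=(\tau_*-\tau)U_*/P(\tau)$. Hence
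\begin{equation}
\label{eq:D}
D(x,v)=D(x,0)\exp\big\{(\tau_*-\tau)U_*\sigma v-\sigma^2P(\tau)v^2/2\big\},\qquad D(t,0)=W(t)\sqrt{J_*/(2\pi)} .
\end{equation}

\emph{The hyperplane $v=0$.} Here $\bu=U_*\bm e+\bu_\perp$ with $\bu_\perp\perp\bm e$. The joint log density of $(\bu,x)$ has no linear term in $\bu_\perp$, because $\bm c-U_*\bm B\bm e=\tau_*U_*\bm e$. So, with $\bm B_\perp$ the compression of $\bm B$ to $\bm e^\perp$,
\[
D(x,0)\propto\tau^{a+q/2}|\tau\bm I+\bm B_\perp|^{-1/2}e^{-\tau(b+U_*^2/2)} .
\]
The derivative of $\log D(x,0)$ is $G_\perp(x)-H(t)e^\delta$, where
\[
G_\perp(x)=a+\tfrac12+\tfrac12\text{tr}\{\bm B_\perp(\tau\bm I+\bm B_\perp)^{-1}\}.
\]
The function $G_\perp$ is nonincreasing, and $G\le G_\perp\le G+1/2$ by eigenvalue interlacing. Since $t$ is balanced and $J_*\ge J_0$, we have $|G_\perp(t)-H(t)|\le3\sqrt{J_*}$ and $H(t)\ge J_*/3$. With $\varphi(\delta)=e^\delta-1-\delta$, it follows that
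\begin{equation}
\label{eq:D0}
\log\frac{D(x,0)}{D(t,0)}\le G_\perp(t)\delta-H(t)(e^\delta-1)\le3\sqrt{J_*}|\delta|-\frac{J_*}3\varphi(\delta).
\end{equation}

\emph{An envelope.} Let $\mathcal A$ be the set of $(x,v)$ such that $v$ is in the strip or $\delta v\ge0$. Outside $\mathcal A$, we have $g_t(\bu)=I(x>t)$. If $\delta v\ge0$, the linear term in \eqref{eq:D} is nonpositive. In the strip, it is at most
\[
|e^\delta-1|\sqrt{\tau_*}\,U_*\le\sqrt{2J_*}\{\varphi(\delta)+|\delta|\}.
\]
Also $\sqrt{2J_*}\le J_*/12$ and $\varphi(\delta)\ge\min(\delta^2,|\delta|)/3$. So \eqref{eq:D0} gives, on $\mathcal A$,
\begin{equation}
\label{eq:env}
D(x,0)e^{(\tau_*-\tau)U_*\sigma v}\le\Lambda(\delta):=D(t,0)\exp\Big\{5\sqrt{J_*}|\delta|-\frac{J_*}{12}\min(\delta^2,|\delta|)\Big\}.
\end{equation}
This envelope satisfies
\begin{equation}
\label{eq:envint}
\int(1+\sqrt{J_*}|\delta|)^4e^{4|\delta|}\Lambda(\delta)\,d\delta\le C\,D(t,0)J_*^{-1/2}\le C\,W(t).
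\end{equation}
For $|\delta|\le1$, this follows on rescaling $\delta$ by $\sqrt{J_*}$. For $|\delta|>1$, the integrand is at most $D(t,0)e^{-\sqrt{J_*}|\delta|}$, since $J_*/12\ge10\sqrt{J_*}+4$.

By \eqref{eq:reg}, $d(x,t)\le\sqrt{J_*}|\delta|e^{|\delta|/2}$. By \eqref{eq:P}, $e^{-\sigma^2P(\tau)v^2/2}\le16e^{2|\delta|}(1+v^2)^{-2}$. Combining these with \eqref{eq:D}, \eqref{eq:env} and \eqref{eq:envint}, we get for every $v$
\begin{equation}
\label{eq:A}
\int_{\{x:(x,v)\in\mathcal A\}}\{1+d(x,t)\}^4D(x,v)\,dx\le\frac{C\,W(t)}{(1+v^2)^2}.
\end{equation}
Integrating over $v$ bounds the first term in the lemma.

\emph{The gradient term.} We have $\nabla g_t^T\bm S\nabla g_t=\tau_*\bm e^T\bm S\bm e$ in the strip, and it vanishes elsewhere. Since $P(\tau)\ge\tau$, for all $(x,v)$,
\begin{align*}
D(x,v)\le\hat D(x,v)&:=D(x,0)\exp\{(\tau_*-\tau)U_*\sigma v-\tau\sigma^2v^2/2\}\\
&\phantom{:}=D(x,0)\exp\{\tau_*U_*(U-U_*)-\tau(U^2-U_*^2)/2\}.
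\end{align*}
As a function of $U$, the marginal density $D(v)=\int D(x,v)dx$ is a mixture of normal kernels with precisions $1/(\bm e^T\bm S\bm e)$. Its upper bound $\int\hat D(x,v)dx$ is $e^{\tau_*U_*U}$ times a mixture of centered normal kernels with precisions $\tau$. Apply Lemma~\ref{lem:refl} with $\gamma=2$, and then \eqref{eq:env} and \eqref{eq:envint}. For almost every $v$ in the strip,
\begin{equation}
\label{eq:B}
D(v)\,\E\{(\tau_*\bm e^T\bm S\bm e)^2|v\}\le\int e^{-2\delta}\hat D(x,v)\,dx\le C\,W(t).
\end{equation}
By the Cauchy--Schwarz inequality given $v$, \eqref{eq:A} and \eqref{eq:B} bound the gradient term by $C\,W(t)\int(1+v^2)^{-1}dv$.
\end{proof}

\begin{lemma}
\label{lem:upper}
For every bounded, continuously differentiable $h$,
\[
\E\Var\{h(x)|L\}\le C\,\E\{h'(x)^2/J(x)\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to jumps at balanced points.} A dot denotes differentiation with respect to $s$, so $\E(h'^2/J)=\int\dot h^2W\,ds$. Put $\zeta=\ell'/\sqrt J$. By \eqref{eq:reg},
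\[
|\dot W/W-\zeta|\le1/2,\qquad|\dot\zeta|\le1+|\zeta|/2 .
\]
Hence $|\dot W/W|\le6$ within $d$-distance $1$ of a balanced point, and $|\dot W/W|\ge3/2$ at every unbalanced point.

Balanced points exist, because an integrable $e^\ell$ cannot be monotone. Choose a maximal set $\{t_k\}$ of balanced points with mutual $d$-distances at least $1$, listed in increasing order. These points cut the line into cells. The points of a cell at distance at least $1$ from its endpoints form an interval, possibly empty. This interval has no balanced point, so $\dot W$ has constant sign on it. Call \emph{top} a finite endpoint of the cell such that $W$ decreases on this interval as one moves away from that endpoint. For an unbounded cell, the finite endpoint qualifies because $W$ is integrable.

Parameterize a cell by the distance $z$ from its top. Then $W(z')\le e^{14}e^{-(z'-z)}W(z)$ for $z\le z'$. The Cauchy--Schwarz inequality gives the Hardy type bound
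\begin{equation}
\label{eq:hardy}
W(z')\{h(z')-h(0)\}^2\le2e^{14}\int_0^{z'}e^{-(z'-z)/2}\,\dot h(z)^2W(z)\,dz .
\end{equation}
Let $\tilde h$ be the step function that equals $h(\text{top})$ on each cell, and let $\Delta_k$ be its jump at $t_k$. Integrating \eqref{eq:hardy} over each cell bounds $\E(h-\tilde h)^2$. Evaluating it at $t_k$ in the two adjacent cells bounds $W(t_k)\Delta_k^2$. Together,
\[
\E(h-\tilde h)^2+\sum_kW(t_k)\Delta_k^2\le C\,\E(h'^2/J).
\]
It therefore suffices to prove that
\begin{equation}
\label{eq:jumps}
\E\Var\Big\{\sum_k\Delta_kI(x>t_k)\Big|L\Big\}\le C\sum_kW(t_k)\Delta_k^2
\end{equation}
for finite sums. The bound for $\tilde h$ then follows by dominated convergence, since $\tilde h$ is bounded. We treat the indices with $J(t_k)\ge J_0$ and those with $J(t_k)<J_0$ separately.

\emph{Step 2: indices with $J(t_k)\ge J_0$.} Put $g=\sum_k\Delta_kg_{t_k}$. By separation, $\sum_k\{1+d(x,t_k)\}^{-2}\le4$ for every $x$. So, pointwise,
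\begin{align*}
\Big[\sum_k\Delta_k\{g_{t_k}-I(x>t_k)\}\Big]^2&\le4\sum_k\Delta_k^2\{1+d(x,t_k)\}^2\{g_{t_k}-I(x>t_k)\}^2,\\
\nabla g^T\bm S\nabla g&\le4\sum_k\Delta_k^2\{1+d(x,t_k)\}^2\,\nabla g_{t_k}^T\bm S\nabla g_{t_k}.
\end{align*}
Since $\E\Var(g|L)\le\E(\nabla g^T\bm S\nabla g)$, Lemma~\ref{lem:half} proves \eqref{eq:jumps} for these indices.

\emph{Step 3: indices with $J(t_k)<J_0$.} We first show that, for Lipschitz $h_1$,
\begin{equation}
\label{eq:crude}
\Var\{h_1(x)|L\}\le C\,\E\{h_1'(x)^2|L\}.
\end{equation}
We use three published facts.
\begin{enumerate}
\item[(i)] For a log-concave random vector $\bu$, $c>0$ and $z\ge1$, we have $\Pr(|\bu|>zc)\le\Pr(|\bu|>c)^{(z+1)/2}$ \citep{ls}.
\item[(ii)] A law on $\R$ with distribution function $\Phi$ and density at least $c\min(\Phi,1-\Phi)$ has Poincar\'e constant at most $4/c^2$ \citep{bh}.
\item[(iii)] A log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \citep{bobkov}.
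\end{enumerate}
Let $\Phi$ be the distribution function of $\log|\bu|$ given $L$. Differentiating (i) at $z=1$ gives
\[
\Phi'\ge-\tfrac12(1-\Phi)\log(1-\Phi)\ge\tfrac14\min(\Phi,1-\Phi).
\]
By (ii), this law has Poincar\'e constant at most $64$. Next, $x=\log\Gamma-\log(b+|\bu|^2/2)$, where $\Gamma\sim\text{Gamma}(a+q/2,1)$ is independent of $(\bu,L)$. The second term is a $2$-Lipschitz function of $\log|\bu|$. The first has a log-concave law, with
\begin{equation}
\label{eq:trigamma}
\Var(\log\Gamma)=\sum_{m\ge0}(a+q/2+m)^{-2}\le6/q .
\end{equation}
Poincar\'e constants are subadditive over independent sums, so \eqref{eq:crude} follows from (iii).

Now take $h_1(x)=\sum_k\Delta_k\min[1,\{s(x)-s(t_k)\}_+]$. It differs from the step function in \eqref{eq:jumps} only on the disjoint intervals $s(t_k)<s(x)<s(t_k)+1$. The $k$th interval has probability at most $e^6W(t_k)$. On it, the difference is at most $|\Delta_k|$, and $h_1'^2=\Delta_k^2J\le eJ_0\Delta_k^2$. Thus \eqref{eq:crude} proves \eqref{eq:jumps} for these indices as well.
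\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
Under \eqref{eq:core}, take $h$ from Lemma~\ref{lem:lower} and apply Lemma~\ref{lem:upper}. This gives an absolute constant $C_1\ge1$ such that
\begin{equation}
\label{eq:one}
\E\Var(f|L)\le2\,\E(f-h)^2+2\,\E\Var(h|L)\le C_1\E\Var(f|T).
\end{equation}

Return to model \eqref{eq:model}. Let $L_0$ collect the likelihood latent variables of $\bm\Psi$, and let $L_1,\dots,L_r$ be its random effect latent variables. Generate these, $\bom$ and $T_1,\dots,T_r$ independently given $\bet$. Fix $j$, and let
\[
O=(L_0,T_1,\dots,T_{j-1},L_{j+1},\dots,L_r).
\]
Given $O$, the density of $\bet$ is $\pi_j(\bu_j)$ times the exponential of a concave quadratic function. That function is strictly concave in the coordinates other than $\bu_j$. Integrating them out shows that $\bu_j|O$ has the form \eqref{eq:core}. Moreover, $\bu_j|O,L_j$ is nondegenerate normal.

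Put $\bar f=\E(f|\bu_j,O)$. The law of $L_j$ given $(\bet,O)$ depends only on $\bu_j$, so
\begin{equation}
\label{eq:split}
\E\Var(f|O,L_j)=\E\Var(f|O,\bu_j)+\E\Var(\bar f|O,L_j).
\end{equation}
The same identity holds with $T_j$ in place of $L_j$. Applying \eqref{eq:one} to $\bar f$ given $O$, we obtain $\E\Var(f|O,L_j)\le C_1\E\Var(f|O,T_j)$. Taking $j=1,\dots,r$ in turn,
\[
\cE(f)\le C_1^r\,\E\Var(f|L_0,T_1,\dots,T_r).
\]
Given $T_1,\dots,T_r$, the prior of $\bet$ is normal. By Lemma~\ref{lem:lik}, the right side is at most $5C_1^r\cE_*(f)$. This proves \eqref{eq:main} with $C_0=5C_1$, and the bound on the gap follows.

Finally, the spectral theorem gives
\[
v(f,\bm\Psi)+\Var f=2\sup_g\{2\Cov(f,g)-\cE(g)\}.
\]
By \eqref{eq:main}, $v(f,\bm\Psi_*)+\Var f\le C_0^r\{v(f,\bm\Psi)+\Var f\}\le2C_0^r\,v(f,\bm\Psi)$.
\end{proof}

\begin{remark}
\label{rem:never}
All $r$ coins show heads with probability $2^{-r}$. So against the standard sampler we have the explicit bound $\cE_*\ge2^{-r}\cE_0$.
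\end{remark}

\section{Comparison with the standard Gibbs sampler}
\label{sec_std}

We say that $\bm Z$ \emph{separates} the data if some nonzero $\bm\psi$ in the column space of $\bm Z$ has $\psi_i\ge0$ whenever $y_i>0$, and $\psi_i\le0$ whenever $y_i<n_i$. This cannot happen if $0<y_i<n_i$ for all $i$.

\begin{theorem}
\label{thm:std}
Consider model \eqref{eq:model} with $r=1$.
\begin{enumerate}
\item[(a)] Every factorwise normal augmentation satisfies $\cE(f)\le Cq\,\cE_0(f)$ for all $f$ with $\E f^2<\infty$, where $C$ is an absolute constant.
\item[(b)] Fix the data, $\bm X$, the hyperparameters and the matrix $\bm Z\bm Z^T\ne\bm0$, and assume that $\bm Z$ does not separate the data. There are positive constants $c_1,c_2,c_3$, not depending on $q$, such that
\[
c_1/q\le\gap(\bm\Psi_0)\le c_2/q\qquad\text{and}\qquad\gap(\bm\Psi_*)\ge c_3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
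(a) Under \eqref{eq:core}, let $f$ be bounded and put $h(x)=\E(f|x)$. Then $h'(x)=-\Cov(f,\tau|\bu|^2/2\,|\,x)$, and
\[
\Var(\tau|\bu|^2/2\,|\,x)\le q/2+\tau|\hat\bu|^2\le2qJ .
\]
So $\E(h'^2/J)\le2q\,\E\Var(f|\tau)$, and Lemma~\ref{lem:upper} gives $\E\Var(f|L)\le Cq\,\E\Var(f|\tau)$. Use this in place of \eqref{eq:one} in the proof of Theorem~\ref{thm:opt}.

(b) Both samplers are equivariant under orthogonal transformations of $\bu$. We may therefore assume that $\bm Z=(\bm Z_1,\bm0)$, where $\bm Z_1$ has full column rank and does not depend on $q$. Let $\bu'$ be the coordinates multiplying $\bm Z_1$, and put $\bet'=(\bm\beta,\bu')$. The law of $(\bet',\bom,\tau)$ is the posterior of the reduced model with design $(\bm X,\bm Z_1)$. Let $\gamma$ be the spectral gap of the standard sampler in that model.

The quantity $1-\gap(\bm\Psi_0)$ is the squared maximal correlation between $\bet$ and $(\bom,\tau)$ \citep{lwk}. By \eqref{eq:trigamma},
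\[
\gap(\bm\Psi_0)\le\frac{\E\Var(\log\tau|\bet)}{\Var(\log\tau)}\le\frac6{q\Var(\log\tau)}.
\]
Here $\Var(\log\tau)$ does not depend on $q$. It is positive, and it is finite because the likelihood is bounded. This gives $c_2$.

We next show that
\begin{equation}
\label{eq:red}
\gap(\bm\Psi_*)\ge\gamma/C .
\end{equation}
Given $\bom$, the law of $\bu$ has the form \eqref{eq:core}, with $\bm B$ and $\bm c$ vanishing outside the coordinates $\bu'$. So $\ell$ and $J$ are the same in the full and the reduced model. For bounded $f$, apply Lemma~\ref{lem:lower} to $\E(f|\bu,\bom)$, and decompose as in \eqref{eq:split}. Given $\bom$, this produces an $h$ for which $\E(f-h)^2+\E(h'^2/J)\le C\,\E\Var(f|T)$.

Now apply Lemma~\ref{lem:upper} in the reduced model, with $L$ an independent draw of $\tau$ given $\bu'$. Still given $\bom$, it shows that $\E\Var(h|\bu')\le\E\Var(h|L)\le C\,\E(h'^2/J)$. Averaging over $\bom$ yields $\E\Var(f|\bu',\bom)\le C\cE_*(f)$.

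Put $f_1=\E(f|\bet')$. Since $\bom$ is independent of $\bet$ given $\bet'$,
\[
\E(f-f_1)^2=\E\Var(f|\bet',\bom)\le C\cE_*(f).
\]
Together with Remark~\ref{rem:never}, this gives
\[
\gamma\Var f_1\le\E\Var(f_1|\bom,\tau)\le2\cE_0(f)+2\,\E(f-f_1)^2\le C\cE_*(f).
\]
As $\Var f=\Var f_1+\E(f-f_1)^2$ and $\gamma\le1$, \eqref{eq:red} follows.

It remains to show that $\gamma>0$. Write the reduced posterior as $e^{-V}$. Then $V$ is a convex function $V_0$ plus a positive multiple of $\log(2b+|\bu'|^2)$. A direction along which $V_0$ stays bounded above must have $\bm\beta=\bm0$, and it would then separate the data. So $V_0$ grows at least linearly. For some $c>0$ and all large $|\bet'|$,
\[
\bet'^T\nabla V(\bet')\ge V_0(\bet')-V_0(\bm0)\ge c|\bet'| .
\]
For smooth $V$ bounded below, this condition implies that $e^{-V}$ has a finite Poincar\'e constant $C_P$ \citep{bbcg}.

The Fisher information matrix about $\bet'$ in $(\bom,\tau)$ has norm at most some $I_0<\infty$, uniformly in $\bet'$. This follows from \eqref{eq:fisherpg} and the boundedness of $|\bu'|^2\Var(\tau|\bu')$. With $F$ and $g$ as in \eqref{eq:smooth} for the reduced model, we get $\Var g\le C_P\E|\nabla g|^2\le C_PI_0\E\Var(F|\bet')$. The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:smooth} then give
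\begin{equation}
\label{eq:gamma}
\gamma\ge(1+C_PI_0)^{-1}>0 .
\end{equation}
This gives $c_3$, and $c_1$ follows from part (a).
\end{proof}

\begin{remark}
Interweaving the centered and noncentered updates of $\tau$ \citep{ym} does not achieve the same improvement in general. Take $N=1$, no fixed effects, $\bm Z=(1,0,\dots,0)$ and $y_1=2n_1/3$. Fix $a,b$, and let $n_1$ and $q$ grow.

The normalized likelihood of $\psi=u_1$ is log-concave with variance $O(1/n_1)$, so its Poincar\'e constant is $O(1/n_1)$. The prior density $e^{-V_1}$ of $\psi$ has bounded $V_1'$. Apply the Poincar\'e inequality to $(f-c)e^{-V_1/2}$, with $c$ chosen to center this function, and absorb the term containing $V_1'$ into the left side. For large $n_1$, this gives $C_P=O(1/n_1)$ for the posterior too. Since $I_0=O(n_1)$, \eqref{eq:red} and \eqref{eq:gamma} bound $\gap(\bm\Psi_*)$ away from zero uniformly in $n_1$ and $q$.

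In contrast, at stationarity the centered update changes $\log\tau$ by at most $12/q$ in mean square, by \eqref{eq:trigamma}. The noncentered update keeps $\tau\psi^2$ fixed. It changes $\log\tau$ by at most $4\Var(\log\psi^2)$ in mean square, which is $O(1/n_1)$ by Laplace's method at $\psi=\log2$. Also $\Var(\log\tau)\ge\Var(\log\tau|\psi)$, a positive constant. So the lag one autocorrelation of $\log\tau$ under interweaving is $1-O(1/q+1/n_1)$.
\end{remark}

\section{Discussion}
\label{sec_dis}

For logistic linear mixed models with proper normal and Gamma priors, one explicit sampler is optimal among all factorwise normal augmentations, up to a factor depending only on the number of variance components. Within this class, the P\'olya-Gamma variables need no improvement, whereas conditioning on the precision parameters can cost a factor of order $q$. If $\bm\Psi_*$ mixes slowly along a sequence of problems with $r$ fixed, then so does every sampler in the class.

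Theorem~\ref{thm:opt} is a comparison per iteration, and it does not by itself assert rapid mixing. It does not cover joint augmentations of several factors, Metropolis corrections, or samplers that integrate out $\bet$ when updating $\bm\tau$. The value of $C_0$ given by our proof is far too large for numerical use. It would be of interest to find its true size, to decide whether the dependence on $r$ is needed, and to treat truncated priors and unstructured covariance matrices.

\begin{thebibliography}{99}

\bibitem[Agapiou et~al.(2014)]{abps}
Agapiou, S., Bardsley, J.~M., Papaspiliopoulos, O., and Stuart, A.~M. (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2:511--544.

\bibitem[Anceschi et~al.(2024)]{acrzd}
Anceschi, N., Castiglione, C., Rigon, T., Zanella, G., and Durante, D. (2024). Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.

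\bibitem[Bakry et~al.(2008)]{bbcg}
Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.}, 13:60--66.

\bibitem[Bobkov(1999)]{bobkov}
Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27:1903--1921.

\bibitem[Bobkov and Houdr\'e(1997)]{bh}
Bobkov, S.~G. and Houdr\'e, C. (1997). Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25:184--205.

\bibitem[Choi and Hobert(2013)]{ch}
Choi, H.~M. and Hobert, J.~P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. \emph{Electron. J. Stat.}, 7:2054--2064.

\bibitem[de~Leeuw and Lange(2009)]{dl}
de~Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one dimension. \emph{Comput. Statist. Data Anal.}, 53:2471--2484.

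\bibitem[Gelman et~al.(2008)]{gvhb}
Gelman, A., van Dyk, D.~A., Huang, Z., and Boscardin, W.~J. (2008). Using redundant parameterizations to fit hierarchical models. \emph{J. Comput. Graph. Statist.}, 17:95--122.

\bibitem[Hobert(2011)]{hobert}
Hobert, J.~P. (2011). The data augmentation algorithm: theory and methodology. In \emph{Handbook of Markov Chain Monte Carlo}, pages 253--293. CRC Press.

\bibitem[Holmes and Held(2006)]{hh}
Holmes, C.~C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. \emph{Bayesian Anal.}, 1:145--168.

\bibitem[Jaakkola and Jordan(2000)]{jj}
Jaakkola, T.~S. and Jordan, M.~I. (2000). Bayesian parameter estimation via variational methods. \emph{Stat. Comput.}, 10:25--37.

\bibitem[Johndrow et~al.(2019)]{jspd}
Johndrow, J.~E., Smith, A., Pillai, N., and Dunson, D.~B. (2019). MCMC for imbalanced categorical data. \emph{J. Amer. Statist. Assoc.}, 114:1394--1403.

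\bibitem[Ledoux(1994)]{ledoux}
Ledoux, M. (1994). A simple analytic proof of an inequality by P.~Buser. \emph{Proc. Amer. Math. Soc.}, 121:951--959.

\bibitem[Lee and Zhang(2024)]{lz}
Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

\bibitem[Liu et~al.(1994)]{lwk}
Liu, J.~S., Wong, W.~H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81:27--40.

\bibitem[Lov\'asz and Simonovits(1993)]{ls}
Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412.

\bibitem[MacKay(1992)]{mackay}
MacKay, D.~J.~C. (1992). Bayesian interpolation. \emph{Neural Comput.}, 4:415--447.

\bibitem[Murray and Adams(2010)]{ma}
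Murray, I. and Adams, R.~P. (2010). Slice sampling covariance hyperparameters of latent Gaussian models. In \emph{Advances in Neural Information Processing Systems 23}.

\bibitem[Murray et~al.(2010)]{mam}
Murray, I., Adams, R.~P., and MacKay, D.~J.~C. (2010). Elliptical slice sampling. In \emph{Proceedings of AISTATS}, pages 541--548.

\bibitem[Papaspiliopoulos et~al.(2007)]{prs}
Papaspiliopoulos, O., Roberts, G.~O., and Sk\"old, M. (2007). A general framework for the parametrization of hierarchical models. \emph{Statist. Sci.}, 22:59--73.

\bibitem[Polson et~al.(2013)]{psw}
Polson, N.~G., Scott, J.~G., and Windle, J. (2013). Bayesian inference for logistic models using P\'olya-Gamma latent variables. \emph{J. Amer. Statist. Assoc.}, 108:1339--1349.

\bibitem[Rao and Roy(2021)]{rr}
Rao, Y. and Roy, V. (2021). Block Gibbs samplers for logistic mixed models: convergence properties and a comparison with full Gibbs samplers. \emph{Electron. J. Stat.}, 15:5598--5625.

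\bibitem[van Dyk and Meng(2001)]{vdm}
van Dyk, D.~A. and Meng, X.-L. (2001). The art of data augmentation. \emph{J. Comput. Graph. Statist.}, 10:1--50.

\bibitem[Wang and Roy(2018)]{wr}
Wang, X. and Roy, V. (2018). Analysis of the P\'olya-Gamma block Gibbs sampler for Bayesian logistic linear mixed models. \emph{Statist. Probab. Lett.}, 137:251--256. arXiv:1708.00100.

\bibitem[Yu and Meng(2011)]{ym}
Yu, Y. and Meng, X.-L. (2011). To center or not to center: that is not the question. An ancillarity--sufficiency interweaving strategy (ASIS) for boosting MCMC efficiency. \emph{J. Comput. Graph. Statist.}, 20:531--570.

\end{thebibliography}

\end{document}
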